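# A Short Convergence Proof for Stochastic Surrogate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic surrogate optimization (SSO), due to Lavington et al. (2023), reuses each expensive stochastic gradient for many model updates. Its main guarantee bounds the distance to the optimum for smooth, strongly-convex losses under inexact projections. We give a short, self-contained proof. Running exact projected SGD on the same samples as SSO reduces the analysis to two linear recursions, both driven by one inequality. A single telescoping identity then handles the noise for constant and exponential step-sizes. We obtain the bounds in root-mean-square and need only second moments of the projection errors. For both schedules, we recover every term of the original theorem with the same or a better constant, except for the coefficient of the projection error under exponential step-sizes. We show that this coefficient is false as printed, even for exactly minimized surrogates, and prove a replacement that is optimal up to a factor of two under the theorem's hypotheses.

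## 1 Introduction

Many objectives in machine learning have the form $\ell(f(\theta))$, where the model $f$ is cheap to differentiate and the loss $\ell$ is costly to query. SSO (Lavington et al., 2023) uses one stochastic gradient of $\ell$ to build a surrogate in the space of model outputs, or *targets*, and then minimizes it over $\theta$. Theorem 4.2 of that paper treats the resulting targets as iterates of projected stochastic gradient descent (SGD) with projection errors. It bounds their distance to the optimum by a bias term, a noise term and an error term.

The original proof inserts the projection error into the squared distance. This produces a recursion involving both the distance and its square, which is rescaled and solved with a nonlinear lemma of Schmidt et al. (2011), once for each schedule. Five more helper lemmas, following Li et al. (2021) and Vaswani et al. (2022), estimate the sums for exponential step-sizes.

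We know of no other proof of this theorem, although related tools cover parts of it. Dalalyan and Karagulyan (2019, Lemma 1) solve a similar nonlinear recursion with constant coefficients. For exact SGD with exponential step-sizes, Jiang et al. (2024) obtain an $O(\ln T/T)$ rate by generalizing the lemma of Chung (1954) and splitting the horizon into two phases. Wang et al. (2021) prove the same rate for step decay. D'Orazio et al. (2025) analyze target-space surrogates under a different hypothesis, a relative bound on the error.

Our argument needs no nonlinear recursion and no splitting of the horizon. Its contributions are as follows.

**Two linear recursions**: We compare SSO with exact projected SGD driven by the same samples. The distance from SGD to the optimum gives the bias and noise terms, and the distance from SSO to SGD gives the error term. This coupling is a known device in the stability analysis of SGD (Hardt et al., 2016) and in perturbation theory for Markov chains (Rudolf and Schweizer, 2018).

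**One identity for both schedules**: For geometric step-sizes, including constant ones, we observe that the noise sum telescopes exactly. This replaces the term-by-term estimates in the original proof and saves a logarithmic factor.

**A corrected error term**: In Section 3.2, we disprove the printed coefficient of the projection error for exponential step-sizes, and show that our coefficient is nearly optimal.

## 2 Problem Formulation

We use the setting of Lavington et al. (2023). The goal is to minimize $\ell(f(\theta))$ over $\theta\in\Theta$, where $f:\Theta\to\mathbb R^n$ and $\ell=\frac1n\sum_{i=1}^n\ell_i$. Each $\ell_i$ depends only on coordinate $z^i$ of the target $z$. As in their analysis, the target space $\mathcal Z=f(\Theta)$ is closed and convex, so the Euclidean projection $\Pi$ onto it is well-defined.

*Example*: For least squares, $f(\theta)=X\theta$ and $\ell_i(z)=\frac12(z^i-y_i)^2$. The set $\mathcal Z$ is the range of $X$, each $\ell_i$ is $1$-smooth, and $\ell$ is $\frac1n$-strongly convex.

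Fix $\theta_1$ and deterministic step-sizes $\eta_t>0$, and write $z_t=f(\theta_t)$. At iteration $t$, SSO draws $i_t$ uniformly and independently of the past. It obtains $\theta_{t+1}$ by applying a black-box solver to

$$
\tilde g_t(\theta)=\ell_{i_t}(z_t)+\frac{\partial \ell_{i_t}(z_t)}{\partial z^{i_t}}\big[f_{i_t}(\theta)-z_t^{i_t}\big]+\frac1{2\eta_t}\big[f_{i_t}(\theta)-z_t^{i_t}\big]^2 .
$$

Set $\eta_t'=n\eta_t$. The *projection error* is $\epsilon_{t+1}=\|z_{t+1}-\bar z_{t+1}\|$, where $\bar z_{t+1}$ minimizes $\langle\nabla\ell_{i_t}(z_t),z-z_t\rangle+\frac1{2\eta'_t}\|z-z_t\|^2$ over $\mathcal Z$. Completing the square gives

$$
\bar z_{t+1}=\Phi_t(z_t),\qquad \Phi_t(u):=\Pi\big(u-\eta_t'\nabla\ell_{i_t}(u)\big).
$$

For a random vector $Y$, we write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. This norm satisfies the triangle inequality, and $\mathbb E\|Y\|\le\|Y\|_{\rm rms}$.

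## 3 Theoretical Results

We first state the convergence guarantee (Section 3.1), and then examine its dependence on the projection error (Section 3.2).

### 3.1 Convergence Analysis

Throughout, we assume that (i) each $\ell_i$ is convex and $L$-smooth, (ii) $\ell$ is $\mu$-strongly convex, and (iii) $z^*=\arg\min_{z\in\mathcal Z}\ell(z)$. As in the original proof, we take $\eta_t'\le\frac1{2L}$. Define

$$
\kappa=\frac L\mu,\qquad D=\|z_1-z^*\|,\qquad \sigma^2=\mathbb E\|\nabla\ell_{i_t}(z^*)-\nabla\ell(z^*)\|^2,
$$

$$
\gamma_t=\mu\eta'_t,\qquad \rho_t=1-\gamma_t,\qquad w_t=\prod_{i=t+1}^T\rho_i,\qquad C_T=\sum_{t=1}^T\sqrt{w_t}.
$$

Note that $w_T=1$, $w_{t-1}=\rho_tw_t$ and $C_T\le T$. We need one lemma, proved in Appendix B.1.

**Lemma 3.1.** *For all fixed $u,v\in\mathcal Z$,*

$$
\mathbb E\|\Phi_t(u)-\Phi_t(v)\|^2\le\rho_t\|u-v\|^2, \tag{1}
$$

$$
\mathbb E\|\Phi_t(u)-z^*\|^2\le\rho_t\|u-z^*\|^2+2\sigma^2\eta_t'^2. \tag{2}
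$$

Estimates of this kind are standard. See Dieuleveut et al. (2020) for (1), and Needell et al. (2014) or Lavington et al. (2023, Lemma D.3) for (2). We obtain both from the same computation. They yield the main theorem, proved in Appendix B.2.

**Theorem 3.2.** *Assume (i)–(iii), and (iv) $\mathbb E[\epsilon_{t+1}^2]\le\epsilon^2$ for $1\le t\le T$. Then*

$$
\|z_{T+1}-z^*\|_{\rm rms}\le\Big(w_0D^2+2\sigma^2\sum_{t=1}^T\eta_t'^2w_t\Big)^{1/2}+\epsilon\, C_T. \tag{3}
$$

*If the step-sizes are non-increasing, then*

$$
C_T\le 2\sum_{t=1}^Tw_t. \tag{4}
$$

*(a) **Constant step-size**: If $\eta_t=\frac1{2Ln}$, then*

$$
\|z_{T+1}-z^*\|_{\rm rms}\le D\Big(1-\frac1{2\kappa}\Big)^{T/2}+\frac{\sigma}{\sqrt{\mu L}}+\frac{\epsilon}{1-\sqrt{1-\frac1{2\kappa}}}.
$$

*(b) **Exponential step-size**: Let $\eta_t=\frac{\alpha^t}{2Ln}$, where $\alpha=(\beta/T)^{1/T}$ and $0<\beta<T$. With $\lambda=\ln(T/\beta)$ and $c_1=\exp\big(\frac{\beta}{2\kappa\lambda}\big)$,*

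$$
\|z_{T+1}-z^*\|_{\rm rms}\le c_1\exp\Big(-\frac{\alpha T}{4\kappa\lambda}\Big)D+\frac{4\kappa c_1\lambda}{Le\alpha\sqrt T}\,\sigma+\epsilon\, C_T.
$$

The original theorem assumes $\epsilon_t\le\epsilon$ on every sample path and bounds $\mathbb E\|z_{T+1}-z^*\|$. Theorem 3.2 therefore assumes less and controls a larger quantity. The bounds compare as follows.

- Inequalities (3) and (4) give the original general bound for every non-increasing schedule, including the two for which it was presented. That bound can fail for other schedules (Proposition 3.4), while (3) continues to hold.
- Part (a) is the original part (a) with the error term halved.
- Part (b) has the original bias and noise terms. Its error term $\epsilon C_T$ replaces the printed term $2\epsilon c_2$, where $c_2=c_1^{\ln T}$.

Our proof also bounds the noise term in (b) by $\frac{\sigma}{\mu}\sqrt{(2\lambda+\beta/\kappa)/T}$. This matches the order that Jiang et al. (2024) obtain for exact SGD.

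### 3.2 Dependence on the Projection Error

The constant $c_2$ comes from the last step of Lemma D.8 of Lavington et al. (2023), where a sum of $T$ copies of $c_1$ is evaluated as $c_1^{\ln T}$. Repairing that step gives the error term $2\epsilon Tc_1$. Since $C_T\le T$, Theorem 3.2 implies the repaired statement. The next proposition (proved in Appendix C.1) shows that a repair is unavoidable.

**Proposition 3.3.** *For each even $n\ge4$, there are a least-squares problem with $\kappa=n$, an initial point and a number $\epsilon>0$ with the following property. For every $T>\beta$, SSO with exponential step-sizes and exact surrogate minimization satisfies $\epsilon_{t+1}\le\alpha^t\epsilon\le\epsilon$ on every sample path, and*

$$
\mathbb E\|z_{T+1}-z^*\|\ge\kappa\epsilon .
$$

Take $n=4$ and $\beta=1$. As $T\to\infty$, the printed bound in part (b) tends to $2e^{1/8}\epsilon<3\epsilon$, whereas the expected distance stays at least $4\epsilon$. The printed bound is therefore false.

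The theorem constrains the inner solver only through (iv). For this class of solvers, we have the following lower bounds (proved in Appendix C.2).

**Proposition 3.4.**

*(a) For every $L\ge\mu>0$, $\epsilon>0$ and schedule with $\eta'_t\le\frac1{2L}$, some problem and iterates satisfying (i)–(iv) have $D=\sigma=0$ and $\|z_{T+1}-z^*\|=\epsilon\sum_{t=1}^Tw_t$. For exponential step-sizes with $\kappa$ and $\beta$ fixed, this sum is at least $(1-o(1))\,T/\ln T$.*

*(b) For some non-decreasing schedule with $\eta'_t\le\frac1{2L}$, some problem and iterates satisfying (i)–(iv) have $D=\sigma=0$ and $\mathbb E\|z_{T+1}-z^*\|>2\epsilon\sum_{t=1}^Tw_t$.*

*In both cases, $\epsilon_{t+1}\le\epsilon$ on every sample path.*

By (4) and part (a), the coefficient $C_T$ is optimal up to a factor of two for every non-increasing schedule. For exponential step-sizes, no coefficient bounded in $T$ follows from (i)–(iv).

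## 4 Discussion

The coupling separates the guarantee for SSO into a guarantee for projected SGD and a weighted sum of projection errors. Further information about the errors can be inserted directly into that sum. For example, if $\|\epsilon_{t+1}\|_{\rm rms}\le\alpha^t\epsilon$, the error term in Theorem 3.2(b) improves to $4\kappa\epsilon$ (Appendix C.3). By Proposition 3.3, this is tight up to a factor of four. Like the original analysis, ours requires a convex target space, and we leave non-convex target spaces open.

## References

Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3).

Dalalyan, A. S. and Karagulyan, A. (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*, 129(12). arXiv:1710.00095.

Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48(3).

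D'Orazio, R., Vucetic, D., Liu, Z., Kim, J. L., Mitliagkas, I., and Gidel, G. (2025). Solving hidden monotone variational inequalities with surrogate losses. In *ICLR*. arXiv:2411.05228.

Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*.

Jiang, L., Li, X., Milzarek, A., and Qiu, J. (2024). A generalized version of Chung's lemma and its applications. arXiv:2406.05637.

Lavington, J. W., Vaswani, S., Babanezhad, R., Schmidt, M., and Le Roux, N. (2023). Target-based surrogates for stochastic optimization. In *ICML*. arXiv:2302.02607. Our citations refer to the arXiv version.

Li, X., Zhuang, Z., and Orabona, F. (2021). A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. In *ICML*.

Needell, D., Srebro, N., and Ward, R. (2014). Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In *NeurIPS*.

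Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24(4A). arXiv:1503.04123.

Schmidt, M., Le Roux, N., and Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. In *NeurIPS*. arXiv:1109.2415.

Vaswani, S., Dubois-Taine, B., and Babanezhad, R. (2022). Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. In *ICML*.

Wang, X., Magnússon, S., and Johansson, M. (2021). On the convergence of step decay step-size for stochastic optimization. arXiv:2102.09393.

## Organization of the Appendix

- A: Definitions
- B: Proofs for the Convergence Analysis
- C: Proofs for the Projection Error

Appendices A and B contain the entire proof of Theorem 3.2.

## A Definitions

A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it stays convex after subtracting $\frac\mu2\|\cdot\|^2$. We use three textbook facts.

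**Strong monotonicity**: $\langle\nabla\ell(u)-\nabla\ell(v),u-v\rangle\ge\mu\|u-v\|^2$.

**Co-coercivity**: $G=\nabla\ell_i(u)-\nabla\ell_i(v)$ satisfies $\|G\|^2\le L\langle G,u-v\rangle$. In our setting this is immediate. Only coordinate $i$ of $G$ can be non-zero, and it equals $u^i-v^i$ times a number in $[0,L]$.

**Projection**: $\Pi$ is $1$-Lipschitz, and first-order optimality gives $z^*=\Pi(z^*-\eta\nabla\ell(z^*))$ for every $\eta>0$.

## B Proofs for the Convergence Analysis

### B.1 Proof of Lemma 3.1

Write $\eta=\eta'_t$ and $G=\nabla\ell_{i_t}(u)-\nabla\ell_{i_t}(v)$. For any random vector $\xi$ with mean zero,

$$
\begin{aligned}
\mathbb E\|u-v-\eta(G+\xi)\|^2
&\le\|u-v\|^2-2\eta\langle\mathbb EG,u-v\rangle+2\eta^2\mathbb E\|G\|^2+2\eta^2\mathbb E\|\xi\|^2\\
&\le\|u-v\|^2-\eta\langle\mathbb EG,u-v\rangle+2\eta^2\mathbb E\|\xi\|^2\\
&\le\rho_t\|u-v\|^2+2\eta^2\mathbb E\|\xi\|^2 .
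\end{aligned}
$$

The first line uses $\|G+\xi\|^2\le2\|G\|^2+2\|\xi\|^2$. The second uses co-coercivity and $2\eta L\le1$, and the third uses strong monotonicity.

Since $\Pi$ is $1$-Lipschitz, taking $\xi=0$ gives (1). Taking $v=z^*$ and $\xi=\nabla\ell_{i_t}(z^*)-\nabla\ell(z^*)$ gives (2), because $z^*=\Pi(z^*-\eta\nabla\ell(z^*))$. ∎

### B.2 Proof of Theorem 3.2

**General bound.** Run exact projected SGD on the same samples: $\hat z_1=z_1$ and $\hat z_{t+1}=\Phi_t(\hat z_t)$. The index $i_t$ is independent of $(z_t,\hat z_t)$, so Lemma 3.1 applies conditionally on this pair. Since $\|z_{t+1}-\Phi_t(z_t)\|=\epsilon_{t+1}$, we get

$$
\mathbb E\|\hat z_{t+1}-z^*\|^2\le\rho_t\,\mathbb E\|\hat z_t-z^*\|^2+2\sigma^2\eta_t'^2, \tag{5}
$$

$$
\|z_{t+1}-\hat z_{t+1}\|_{\rm rms}\le\sqrt{\rho_t}\,\|z_t-\hat z_t\|_{\rm rms}+\|\epsilon_{t+1}\|_{\rm rms}. \tag{6}
$$

Unrolling these two linear recursions gives

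$$
\|\hat z_{T+1}-z^*\|_{\rm rms}^2\le w_0D^2+2\sigma^2\sum_{t=1}^T\eta_t'^2w_t,\qquad \|z_{T+1}-\hat z_{T+1}\|_{\rm rms}\le\epsilon\,C_T .
$$

The triangle inequality proves (3).

For (4), let $s_k=\sqrt{w_{T-k}}$ for $0\le k<T$, and $s_k=0$ for $k\ge T$. For $k<T$, the number $s_k$ is the product of the first $k$ entries of the list $\sqrt{\rho_T}\ge\sqrt{\rho_{T-1}}\ge\cdots$, all of which lie in $[0,1]$. Hence $s_{2k+1}\le s_{2k}\le s_k^2$, and summing over $k\ge0$ proves (4).

**The noise sum.** Both schedules have $\gamma_t=\alpha^t/(2\kappa)$, with $\alpha=1$ in (a). Put $q_t=\gamma_t+1-\alpha>0$. Since $\gamma_{t+1}=\alpha\gamma_t$, expanding gives $q_{t+1}-\rho_tq_t=\gamma_t^2$. Therefore

$$
V:=\sum_{t=1}^T\gamma_t^2w_t=\sum_{t=1}^T\big(w_tq_{t+1}-w_{t-1}q_t\big)=q_{T+1}-w_0q_1\le\gamma_{T+1}+1-\alpha. \tag{7}
$$

By (3), it remains to substitute each schedule into

$$
\|z_{T+1}-z^*\|_{\rm rms}\le\sqrt{w_0}\,D+\frac\sigma\mu\sqrt{2V}+\epsilon\,C_T .
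$$

**(a) Constant step-size.** With $\rho=1-\frac1{2\kappa}$, we have $w_0=\rho^T$, $V\le\frac1{2\kappa}$ and $C_T\le\frac1{1-\sqrt\rho}$. This proves (a).

**(b) Exponential step-size.** Let $x=\frac{\beta}{2\kappa\lambda}$, so that $c_1=e^x$. Since $1-\alpha=1-e^{-\lambda/T}\le\lambda/T$,

$$
-\ln w_0\ge\sum_{t=1}^T\gamma_t=\frac{\alpha(1-\beta/T)}{2\kappa(1-\alpha)}\ge\frac{\alpha T}{2\kappa\lambda}-x,
$$

which gives the bias term.

For the noise, (7) gives $TV\le\frac\beta{2\kappa}+\lambda=\lambda(1+x)$. If $\lambda\ge1$, this is at most $(\lambda c_1)^2$. If $\lambda<1$, then $T<e\beta$, and the trivial bound $V\le T/(2\kappa)^2$ gives $TV\le(\lambda ex)^2\le(\lambda c_1)^2$, because $ex\le e^x$. In either case, $\sqrt2<4/e$ and $\alpha\le1$ imply

$$
\frac\sigma\mu\sqrt{2V}\le\frac{\sqrt2\,c_1\lambda}{\mu\sqrt T}\,\sigma\le\frac{4\kappa c_1\lambda}{Le\alpha\sqrt T}\,\sigma .
$$

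This proves (b). ∎

## C Proofs for the Projection Error

### C.1 Proof of Proposition 3.3

We take $n/2$ copies of each of the two quadratics in Appendix D.4 of Lavington et al. (2023), an example that they trace to Vaswani et al. (2022). The bias $3/8$ below is from their calculation. We add its comparison with the projection error.

Let $f(\theta)=\theta X$ with $\theta\in\mathbb R$ and $X\in\mathbb R^n$, and let $\ell_i(z)=\frac12(z^i-y_i)^2$. Half of the pairs $(X_i,y_i)$ equal $(1,1)$, and the others equal $(2,-\frac12)$. Then $L=1$, $\kappa=n$ and $\|X\|^2=5n/2$. Also $z^*=0$, since $\langle X,y\rangle=0$. The ratios $b_i=y_i/X_i\in\{1,-\frac14\}$ have mean $\frac38$.

Write $\bar z_{t+1}=\bar\theta_{t+1}X$. Minimizing the two quadratics of Section 2 gives

$$
\theta_{t+1}=\theta_t-\eta_t(\theta_t-b_{i_t}),\qquad
\bar\theta_{t+1}=\theta_t-\tfrac25X_{i_t}^2\,\eta_t(\theta_t-b_{i_t}).
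$$

Start at $\theta_1=\frac38$. By induction, $\theta_t\in[-\frac14,1]$ and $\mathbb E\theta_t=\frac38$ for all $t$. Since $|1-\frac25X_i^2|=\frac35$ for every $i$,

$$
\epsilon_{t+1}=\tfrac35\,\eta_t\,|\theta_t-b_{i_t}|\,\|X\|\le\frac35\cdot\frac{\alpha^t}{2n}\cdot\frac54\,\|X\|=\alpha^t\epsilon,\qquad\text{where }\epsilon:=\frac{3\|X\|}{8n}.
$$

Finally, $\mathbb E\|z_{T+1}-z^*\|\ge\|X\|\,\mathbb E\theta_{T+1}=\frac38\|X\|=\kappa\epsilon$. ∎

### C.2 Proof of Proposition 3.4

In both parts, $f$ is the identity on $\mathbb R^n$ and $z_1=z^*=0$.

(a) Take $n=1$ and $\ell(z)=\frac\mu2z^2$, which is $L$-smooth for every $L\ge\mu$. Let $z_{t+1}=\Phi_t(z_t)+\epsilon=\rho_tz_t+\epsilon$. Then $z_{T+1}=\epsilon\sum_{t=1}^Tw_t$.

For exponential step-sizes with $\lambda>1$, there are at least $T/\lambda$ indices $t\in[T-T/\lambda,T]$. Each satisfies $\gamma_t\le\frac{e\beta}{2\kappa T}$, and hence

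$$
w_t\ge1-\sum_{i=t+1}^T\gamma_i\ge1-\frac{e\beta}{2\kappa\lambda}=1-o(1).
$$

Summing over these indices proves the claim.

(b) Take $n=5$ and $\ell_i(z)=\frac12(z^i)^2$, so that $L=1$, $\mu=\frac15$ and $\sigma=0$. Let $T=N+K$ with $N\ge2$.

- For the first $N$ iterations, set $\eta_t'=N^{-2}$ and $z_{t+1}=\Phi_t(z_t)+(1,\dots,1)$.
- For the last $K$ iterations, set $\eta_t'=\frac12$ and $z_{t+1}=\Phi_t(z_t)$.

Condition (iv) holds with $\epsilon=\sqrt5$, and every coordinate of $z_{N+1}$ is at least $N(1-N^{-2})^N\ge N-1$.

The last $K$ iterations multiply coordinate $j$ by $a_j=2^{-m_j}$, where $m_j$ counts how often they sample $j$. We have

$$
\|a\|\ge\max_ja_j\ge\sum_ja_j-\sum_{j<k}\sqrt{a_ja_k},
$$

because each entry other than a largest one is at most its geometric mean with that largest entry. Taking expectations,

$$
\mathbb E\|a\|\ge5\,(0.9)^K-10\Big(\frac{3+\sqrt2}{5}\Big)^K.
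$$

Since $(3+\sqrt2)/5<0.9$, we can fix $K$ so that the right side is at least $4.9\,(0.9)^K$. Then

$$
\mathbb E\|z_{T+1}\|\ge4.9\,(N-1)(0.9)^K,\qquad 2\epsilon\sum_{t=1}^Tw_t\le2\sqrt5\,\big(N(0.9)^K+K\big).
$$

As $2\sqrt5<4.9$, the first quantity exceeds the second for large $N$. ∎

### C.3 Errors that Decay with the Step-size

In the setting of Theorem 3.2(b), suppose that $\|\epsilon_{t+1}\|_{\rm rms}\le\alpha^t\epsilon$. We have $\alpha^t=2\kappa(1-\rho_t)\le4\kappa(1-\sqrt{\rho_t})$. Unrolling (6) therefore gives

$$
\|z_{T+1}-\hat z_{T+1}\|_{\rm rms}\le\epsilon\sum_{t=1}^T\alpha^t\sqrt{w_t}\le4\kappa\epsilon\sum_{t=1}^T\big(\sqrt{w_t}-\sqrt{w_{t-1}}\big)\le4\kappa\epsilon .
$$

The bias and noise terms are unchanged, so $4\kappa\epsilon$ can replace $\epsilon C_T$. ∎
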